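# A Short Proof of the Kojima–Tunçel Theorem on Strictly Monotone Path-Following for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kojima and Tunçel gave a rule for the centering parameter under which feasible-start Nesterov–Todd path-following improves both objective values at every iteration, provided that neither objective is constant. The rule keeps the iteration bounds $O(n\ln(1/\epsilon))$ in the wide and infinity-norm neighborhoods and $O(\sqrt n\ln(1/\epsilon))$ in the narrow neighborhood. We prove this theorem, for the same algorithms and parameters, from three short lemmas that use only elementary linear algebra. One argument covers all three neighborhoods.

**Key words:** Semidefinite Programming, Path-Following, Nesterov–Todd Direction, Strict Monotonicity, Iteration Bounds

**AMS Subject Classification:** 90C22, 90C51, 90C60

## 1 Introduction

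A primal-dual path-following step reduces the duality gap, but its centering component can make one of the two objective values worse. Using less centering cures this, and raises two questions:

- How much centering can be kept?
- Is the amount kept enough to allow a long step?

Monotonicity was first studied for linear programming (LP). Anstreicher [1] gave a monotone variant of Karmarkar's method, and Mizuno and Nagasawa [5] gave one of Todd's low-complexity method. For primal-dual path-following, Mizuno, Todd and Tunçel [6] chose the centering parameter anew at each iterate, so that both objectives improve and the usual iteration bounds survive. Kojima and Tunçel [4, Theorem 3.1] carried this result over to semidefinite programming (SDP), using the direction of Nesterov and Todd [11].

The proof in [4] is the only one known to us for SDP. It passes through eight lemmas and a corollary, and imports three more lemmas from Monteiro [8, 9] and Monteiro and Zhang [10]. It estimates the second-order term in two different ways and derives a step size separately for each of the three neighborhoods.

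Our proof rests on two identities. The first, (3) below, shows that one of the two scaled search directions shrinks in proportion to the centering parameter. The other direction needs only a crude bound, so a single estimate of the second-order term serves at every interior point. The second identity, (5), describes the product of the new iterates as a quadratic form. Evaluated at eigenvectors, it gives positive definiteness without a continuity argument. Evaluated on a Schur basis, it gives all three neighborhood conditions. The proof also avoids an intermediate estimate in [4] that does not hold in general (Remark 3.1).

Several ingredients are borrowed. The algorithms, the critical values and the computation in Lemma 2.1 come from [4, 6]. Identity (3) develops the orthogonality relation behind [4, Lemma 2.2]. The scaled description of the direction is that of [4, 12, 13], and the step criterion in Lemma 3.1 has the form familiar from LP [7]. Reading eigenvalues off a Schur basis is the classical way to prove Fan's comparison of a matrix with its symmetric part [2].

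Section 2 defines the search direction and proves its properties without reference to any neighborhood. Section 3 treats the step size and proves the theorem.

## 2 Notation and Basic Properties of the Search Direction

Let $\Sigma^n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ is the operator norm. Given a surjective linear map $\mathcal A:\Sigma^n\to\mathbb R^m$, consider

$$
\begin{array}{lll}
(P) & \min\ \langle C,X\rangle & \text{subject to } \mathcal A(X)=b,\ X\succeq0,\\[2pt]
(D) & \max\ b^Ty & \text{subject to } \mathcal A^*(y)+S=C,\ S\succeq0 .
\end{array}
$$

Since $S$ determines $y$, we speak of pairs $(X,S)$. Let $\mathcal F_0$ be the set of feasible pairs with $X,S\succ0$. As in [4], we assume that $\mathcal F_0\ne\emptyset$ and that neither objective is constant on its feasible region, that is, $b\neq0$ and $C\notin\operatorname{range}\mathcal A^*$.

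Fix $(X,S)\in\mathcal F_0$ and put $\mu:=\langle X,S\rangle/n$. The Nesterov–Todd scaling is given by the matrix $G\succ0$ with $G^2=S^{-1/2}(S^{1/2}XS^{1/2})^{1/2}S^{-1/2}$, which satisfies $G^2SG^2=X$. Define

$$
W:=\frac{GSG}{\sqrt\mu}=\frac{G^{-1}XG^{-1}}{\sqrt\mu},\qquad E:=W^{-1}-W .
$$

Then $W^2$ is similar to $XS/\mu$, so $\|W\|_F^2=n$ and $\langle W,E\rangle=0$.

For $B\in\Sigma^n$, let $B_p$ and $B_q$ be the orthogonal projections of $B$ onto

$$
L:=\{H\in\Sigma^n:\mathcal A(GHG)=0\}\quad\text{and}\quad L^\perp=\{G\mathcal A^*(y)G:y\in\mathbb R^m\},
$$

respectively. Both $W_p$ and $W_q$ are nonzero. Indeed, $W\in L$ would give $b=\mathcal A(X)=0$, and $W\in L^\perp$ would put $S$, and hence $C$, in the range of $\mathcal A^*$.

The Nesterov–Todd direction with centering parameter $\gamma$ is

$$
d_x:=\sqrt\mu\,GU_pG,\qquad d_s:=\sqrt\mu\,G^{-1}U_qG^{-1},\qquad\text{where } U:=\gamma W^{-1}-W .
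$$

We have $\mathcal A(d_x)=0$ and $d_s=-\mathcal A^*(d_y)$ for a unique $d_y$. Thus $X(\alpha):=X+\alpha d_x$ and $S(\alpha):=S+\alpha d_s$ satisfy the linear constraints for every $\alpha$.

The critical values $\gamma_P$ and $\gamma_D$ of [4] are most easily handled through their reciprocals (a zero reciprocal means the value $+\infty$):

$$
\frac1{\gamma_P}:=\frac{\langle W_p,W^{-1}\rangle}{\|W_p\|_F^2}=1+\frac{\langle W_p,E\rangle}{\|W_p\|_F^2},
\qquad
\frac1{\gamma_D}:=\frac{\langle W_q,W^{-1}\rangle}{\|W_q\|_F^2}=1+\frac{\langle W_q,E\rangle}{\|W_q\|_F^2}.
\tag{1}
$$

Since $\langle W_p,E\rangle+\langle W_q,E\rangle=0$, either both reciprocals equal $1$ or they lie strictly on opposite sides of $1$. So the number $\bar\gamma$, defined in [4] as whichever critical value lies in $(0,1]$, is given by

$$
1/\bar\gamma=\max\{1/\gamma_P,\ 1/\gamma_D\}\ \ge 1. \tag{2}
$$

From here on, $\gamma'\in(0,1)$ and $\gamma:=\gamma'\bar\gamma$. In particular, $0<\gamma\le\gamma'<1$.

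**Lemma 2.1** *We have $\langle C,d_x\rangle<0$ and $b^Td_y>0$. Moreover, for every $\alpha$,*
$$\langle X(\alpha),S(\alpha)\rangle=(1-\alpha+\alpha\gamma)\,n\mu .$$

**Proof.** By (2), both $\gamma/\gamma_P$ and $\gamma/\gamma_D$ are at most $\gamma'<1$. Hence

$$
\begin{aligned}
\langle C,d_x\rangle&=\langle S,d_x\rangle=\mu\langle W_p,U\rangle=\mu(\gamma/\gamma_P-1)\|W_p\|_F^2<0,\\
-b^Td_y&=\langle X,d_s\rangle=\mu\langle W_q,U\rangle=\mu(\gamma/\gamma_D-1)\|W_q\|_F^2<0 .
\end{aligned}
$$

These two quantities add up to $\mu\langle W,U\rangle=(\gamma-1)n\mu$. Since $\langle d_x,d_s\rangle=0$, the formula for the gap follows. □

The number $\bar\gamma$ can be arbitrarily small. The next lemma shows that the second-order term is then correspondingly small.

**Lemma 2.2** *Let $\rho:=\|E\|_F+\max\{1,(1-\gamma')\sqrt n\}$. Then $\|U_pU_q\|_F\le2\bar\gamma\rho^2$.*

**Proof.** Suppose that $\bar\gamma=\gamma_P$. The other case follows by exchanging $p$ and $q$, since $\|U_pU_q\|_F=\|U_qU_p\|_F$.

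Let $\Pi$ be the orthogonal projection of $\Sigma^n$ onto the line spanned by $W_p$. Equation (1) says that $\Pi E_p=(1/\bar\gamma-1)W_p$. Projecting $U/\bar\gamma=\gamma'(E+W)-W/\bar\gamma$ onto $L$ therefore gives

$$
U_p/\bar\gamma=(\gamma'\,\mathrm{Id}-\Pi)E_p-(1-\gamma')W_p. \tag{3}
$$

The self-adjoint map $\gamma'\,\mathrm{Id}-\Pi$ has eigenvalues $\gamma'$ and $\gamma'-1$, so it is a contraction. Since $\|E_p\|_F\le\|E\|_F$ and $\|W_p\|_F\le\sqrt n$, we obtain $\|U_p\|_F\le\bar\gamma\rho$.

The eigenvalues of $U$ are $\gamma/w-w$, where $w>0$ runs over the eigenvalues of $W$. They satisfy

$$
|\gamma/w-w|\le\max\{w,1/w\}\le1+|1/w-w|\le1+\|E\|_F\le\rho .
$$

Thus $\|U_q\|_2\le\|U\|_2+\|U_p\|_F\le2\rho$, and $\|U_pU_q\|_F\le\|U_p\|_F\|U_q\|_2\le2\bar\gamma\rho^2$. □

## 3 Iteration Bounds for the Strictly Monotone Algorithms

Let $\beta\in(0,1)$. Write $\lambda(\cdot)$ for the vector of eigenvalues and $e$ for the vector of ones. Each of the three neighborhoods of the central path has the form

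$$
\mathcal N=\{(X,S)\in\mathcal F_0:\ f(\lambda(XS)-\mu e)\le\beta\mu,\ \ \mu=\langle X,S\rangle/n\}, \tag{4}
$$

where

(i) $f(x)=\max_j(-x_j)$ for the wide neighborhood $\mathcal N_\infty^-(\beta)$,

(ii) $f(x)=\max_j|x_j|$ for the infinity-norm neighborhood $\mathcal N_\infty(\beta)$,

(iii) $f(x)=(\sum_jx_j^2)^{1/2}$ for the narrow neighborhood $\mathcal N_2(\beta)$.

In each case $f$ is subadditive, positively homogeneous and bounded above by the Euclidean norm. In each case $(X,S)\in\mathcal N$ implies $W^2\succeq(1-\beta)I$.

**The Kojima–Tunçel Algorithm**

The input consists of $\epsilon,\gamma'\in(0,1)$, one of these neighborhoods $\mathcal N$, and a starting pair $(X^{(0)},S^{(0)})\in\mathcal N$. While the current pair satisfies $\langle X,S\rangle>\epsilon\langle X^{(0)},S^{(0)}\rangle$:

1. Compute $\bar\gamma$, and then the direction $(d_x,d_s)$ for $\gamma=\gamma'\bar\gamma$.
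2. Replace $(X,S)$ by $(X(\alpha),S(\alpha))$, with the largest $\alpha\in(0,1]$ for which this pair lies in $\mathcal N$.

**Lemma 3.1** *If $(X,S)\in\mathcal N$, $\alpha\in(0,1]$ and $\alpha\|U_pU_q\|_F\le\beta\gamma$, then $(X(\alpha),S(\alpha))\in\mathcal N$.*

**Proof.** Put $P:=W+\alpha U_p$, $Q:=W+\alpha U_q$ and $\nu:=1-\alpha+\alpha\gamma$. Then $X(\alpha)=\sqrt\mu\,GPG$ and $S(\alpha)=\sqrt\mu\,G^{-1}QG^{-1}$. Their product is similar to $\mu PQ$, and their inner product is $n\nu\mu$ by Lemma 2.1. So we must show that $P,Q\succ0$ and $f(\lambda(PQ)-\nu e)\le\beta\nu$.

For a unit vector $u\in\mathbb R^n$, symmetry of the matrices gives $u^T(U_pW+WU_q)u=u^TWUu=\gamma-u^TW^2u$. Hence

$$
u^TPQu-\nu=(1-\alpha)\,u^T(W^2-I)u+\alpha^2\,u^TU_pU_qu. \tag{5}
$$

The right side is at least $-(1-\alpha)\beta-\alpha\beta\gamma=-\beta\nu$, so $u^TPQu>0$.

Take $u$ to be a unit eigenvector of $P$ or of $Q$. The numbers $u^TPu$ and $u^TQu$ then have the positive product $u^TPQu$. Their sum is positive too, because $P+Q=(2-\alpha)W+\alpha\gamma W^{-1}\succ0$. So both numbers are positive, which proves $P,Q\succ0$.

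Now $PQ$ is similar to $P^{1/2}QP^{1/2}$ and so has real eigenvalues. A real matrix with real eigenvalues is orthogonally similar to a triangular matrix (Schur's theorem, [3, Theorem 2.3.1]). Hence there is an orthonormal basis $u_1,\dots,u_n$ such that the numbers $u_j^TPQu_j$ are the eigenvalues of $PQ$. Writing $\Delta(M):=(u_j^TMu_j)_{j=1}^n$, we get from (5)

$$
\lambda(PQ)-\nu e=(1-\alpha)\,\Delta(W^2-I)+\alpha^2\,\Delta(U_pU_q).
$$

For any $M$, the vector $\Delta(M)$ is the diagonal of a matrix orthogonally similar to $M$, so $f(\Delta(M))\le\|M\|_F$. In case (iii) this gives $f(\Delta(W^2-I))\le\beta$. The same bound holds in cases (i) and (ii), since each entry of $\Delta(W^2-I)$ lies between the extreme eigenvalues of $W^2-I$. Therefore

$$
f(\lambda(PQ)-\nu e)\le(1-\alpha)\beta+\alpha^2\|U_pU_q\|_F\le\beta\nu. \qquad\square
$$

We can now prove [4, Theorem 3.1]. The condition $n>\delta^2$ in part (b) restates the requirement $\gamma'\in(0,1)$, which is also part of the algorithm in [4].

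**Theorem 3.1** *Assume that $b\ne0$ and $C\notin\operatorname{range}\mathcal A^*$. Let $\beta\in(0,1)$ be a constant, and start the algorithm from a pair in $\mathcal N$. Then every iteration is well defined, strictly decreases the primal objective value and strictly increases the dual objective value. Moreover:*

*(a) If $\mathcal N$ is $\mathcal N_\infty^-(\beta)$ or $\mathcal N_\infty(\beta)$, and $\gamma'\in(0,1)$ is a constant, then the algorithm stops after $O(n\ln(1/\epsilon))$ iterations.*

*(b) If $\mathcal N=\mathcal N_2(\beta)$ and $\gamma'=1-\delta/\sqrt n$, where $\delta\ge1$ is a constant and $n>\delta^2$, then it stops after $O(\sqrt n\ln(1/\epsilon))$ iterations.*

**Proof.** Let $(X,S)\in\mathcal N$ and $\alpha_0:=\beta\gamma'/(2\rho^2)\in(0,1)$. Lemma 2.2 gives $\alpha_0\|U_pU_q\|_F\le\beta\gamma'\bar\gamma=\beta\gamma$. By Lemma 3.1, the step $\alpha_0$ stays in $\mathcal N$.

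A largest such step exists because the steps in $[\alpha_0,1]$ that stay in $\mathcal N$ form a closed set. Indeed, they all satisfy $\lambda_{\min}(X(\alpha)S(\alpha))\ge(1-\beta)\gamma\mu>0$, so neither matrix becomes singular in a limit.

By Lemma 2.1, both objectives improve strictly. Since $\gamma\le\gamma'$, the gap is multiplied by at most

$$
1-(1-\gamma')\alpha_0=1-\frac{\beta\gamma'(1-\gamma')}{2\rho^2}. \tag{6}
$$

It remains to bound $\rho$.

(a) Since $\langle W,E\rangle=0$ and $W^2\succeq(1-\beta)I$,

$$
\rho^2\le(\|E\|_F+\sqrt n)^2\le2(\|E\|_F^2+n)=2\|W^{-1}\|_F^2\le\frac{2n}{1-\beta}.
$$

By (6), the number of iterations is at most

$$
\left\lceil\frac{4n}{\beta(1-\beta)\gamma'(1-\gamma')}\,\ln\frac1\epsilon\right\rceil .
$$

(b) Here $\|E\|_F=\|W^{-1}(I-W^2)\|_F\le\beta/\sqrt{1-\beta}$, so $\rho=\|E\|_F+\delta\le(\delta+\beta)/\sqrt{1-\beta}$. By (6), the number of iterations is at most

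$$
\left\lceil\frac{2(\delta+\beta)^2\sqrt n}{\beta(1-\beta)\,\delta\,\gamma'}\,\ln\frac1\epsilon\right\rceil .
$$

Finally, $\gamma'\ge1-\delta/\sqrt{\lfloor\delta^2\rfloor+1}$, which is a positive constant. □

**Remark 3.1** In the setting of (b), the proof of Lemma 3.1 in the report [4] uses the estimate $\|U\|_F\le(\delta+\beta)/\sqrt{1-\beta}$. This can fail when $\bar\gamma$ is small.

To see this, take $W\succ0$ with $W\ne I$, $\|W\|_F^2=n$ and $\|W^2-I\|_F\le\beta$. Put $X=S=C=W$, so that $G=I$ and $\mu=1$. For $t>0$, choose $\mathcal A$ with null space spanned by $E+tW$, and put $b=\mathcal A(W)$. Our assumptions hold, because $W$ lies in neither $L$ nor $L^\perp$. Equation (1) gives

$$
\bar\gamma=\gamma_P=\frac{tn}{tn+\|E\|_F^2}.
$$

As $t\to0$ we get $\gamma\to0$ and $\|U\|_F\to\sqrt n$, which violates the estimate for large $n$. Lemma 2.2 needs only the operator norm of $U$, and bounds it directly.

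## 4 Concluding Remarks

The proof shows why monotonicity does not affect the order of the iteration bounds. A step $\alpha$ is safe when $\alpha\|U_pU_q\|_F\le\beta\gamma$. Reducing the centering parameter from $\gamma'$ to $\gamma'\bar\gamma$ puts a factor $\bar\gamma$ on the right side. Identity (3) puts the same factor into the bound for the left side, and the two cancel.

The guaranteed step is at least $\gamma'\beta(1-\beta)/(4n)$ in the two larger neighborhoods, which is the value stated in [4]. In the narrow neighborhood it is at least $\gamma'\beta(1-\beta)/(2(\delta+\beta)^2)$. This is half the value stated in [4, Corollary 3.1], a difference that does not affect the theorem.

The exact line search in the algorithm is not essential. Any step in $[\alpha_0,1]$ that stays in $\mathcal N$, including $\alpha_0$ itself, gives strict monotonicity and the same iteration bounds.
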